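# Improving on the Gaussian Width Bound for Structured Linear Bandits Can Take Polynomially Many Batches

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study stochastic linear bandits on the unit $L_2$ ball of $\mathbb R^p$, where the unknown unit vector has a bounded compatibility constant for a known norm. If the unit ball of that norm has Gaussian width of order $\sqrt d$, the regret bound of Johnson, Sivakumar and Banerjee is $\widetilde O(\sqrt{pdT})$, and their conjecture would improve it to $\widetilde O(d\sqrt T)$. Their bound can be attained with two batches. We ask how far it can be improved with $M$ batches.

For $\log^4p\lesssim d\lesssim p/\log^4p$ and $T\ge pd$, we construct a norm for which the conjectured rate is the minimax rate, yet the original bound is optimal for $2\le M<\lfloor\sqrt d\rfloor$. More generally, every nonincreasing tradeoff between the two rates that is constant from $\sqrt d$ batches on occurs for some norm, up to a shift of $O(\log d)$ batches. For $p\ge d^3$ we also give an atomic norm whose minimax regret is $\sqrt{pT(1+d/M)}$ for every $M\ge2$. All rates hold up to logarithmic factors.

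## 1 Introduction

In the stochastic linear bandit problem on the ball, a policy picks a vector $x_t\in\mathbb R^p$ with $\|x_t\|_2\le1$ in each round $t=1,\dots,T$. It observes the loss $\ell_t(x_t)=\langle x_t,\theta^*\rangle+\eta_t$, where $\eta_t$ is noise. For a unit vector $\theta^*$ the best action is $-\theta^*$, so the regret is

$$R_T=\sum_{t=1}^T\big(1+\langle x_t,\theta^*\rangle\big).\tag{1}$$

Johnson, Sivakumar and Banerjee [12] describe the structure of $\theta^*$ by an arbitrary norm $R$ and state the regret bound

$$\widetilde O\big(\psi(E_r)\,w(\Omega_R)\sqrt{pT}\big).\tag{2}$$

Here $w(\Omega_R)$ is the Gaussian width of the unit ball of $R$, and $\psi(E_r)$ is the compatibility constant of the restricted error set. They conjecture that the remaining $\sqrt p$ can also be replaced by a Gaussian width. When $\psi(E_r)$ is constant and the widths are of order $\sqrt d$, their bound is $\sqrt{pdT}$ and their conjecture is $d\sqrt T$.

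Bound (2) needs almost no adaptivity: it is enough to measure every coordinate, estimate once, and commit (Lemma 1). For well-conditioned low-rank matrices it can be beaten with logarithmically many power iterations [10]. One might therefore expect a few rounds of adaptivity to deliver whatever improvement a norm allows. We show that this is false. The improvement can be as large as conjectured and still be entirely unavailable until the number of batches is polynomial in $d$.

### 1.1 Previous Works

Without structure, the optimal regret is $\widetilde\Theta(p\sqrt T)$ [1, 7, 19]. The use of the curvature of the ball to convert between regret and squared estimation error goes back to [19].

That the conjecture of [12] fails for some norms is to be expected from the sparse case. There, $\sqrt p$ is unavoidable for suitable decision sets [15, Chapter 24], and adaptive sensing saves at most logarithmic factors [2]. Polynomial gains from adaptivity are known for low-rank and phase retrieval bandits [10, 14] and for best-arm identification on specially built decision sets [16]. Adaptive sensing of structured supports is studied in [5].

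For multiarmed bandits, and for linear bandits with stochastic contexts, $O(\log\log T)$ batches attain the minimax rate [8, 18]. Polynomial lower bounds on adaptivity are known under adversarial contexts [18] or memory limits [11]. The result closest to ours is due to Kacham and Woodruff [13]. They show that recovering a low-rank $n\times n$ matrix from $n^{2-\Omega(1)}$ noisy linear measurements per round takes $\Omega(\log n/\log\log n)$ rounds. We know of no earlier polynomial lower bound on the number of batches for norm-structured bandits on the ball.

Our proofs combine several borrowed ideas. These are pointer chasing [17], hybrid arguments [4], coordinatewise information and Hellinger bounds [2, 3], and the approximation of an input distribution by a random codebook [9]. Atomic norms are from [6].

### 1.2 Overview of Contributions

All results hold up to logarithmic factors, in the parameter range (3) below.

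Our first contribution is Theorem 1. Every nonincreasing dependence of the regret on the number of batches occurs for some norm, provided it lies between $d\sqrt T$ and $\sqrt{pdT}$ and is constant from $\sqrt d$ batches on. The lower and upper bounds differ by $\log_2d+5$ batches. In particular, the regret can fall from the bound of [12] to their conjectured rate within $O(\log d)$ batches around $M=\sqrt d$. If $p\ge d^2$, a fall to the dimension-free rate $d^{3/2}\sqrt T$ can be postponed to about $d/\log^2p$ batches.

The norms in Theorem 1 are tailored to cut out a prescribed parameter set. Our second contribution, Theorem 2, shows that polynomially many batches can also be needed for an ordinary atomic norm with nearly orthogonal atoms. For $p\ge d^3$, its minimax regret with $M\ge2$ batches is $\sqrt{pT(1+d/M)}$. For this norm, the factor that can be removed from (2) is the Gaussian width, and saving a factor $K\le\sqrt d$ takes $K^2$ batches.

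## 2 Problem Setting

For a norm $R$ with unit ball $\Omega_R$ and a unit vector $\theta$, define as in [12], with their constant $\rho=2$,

$$E_r(\theta)=\{\Delta:R(\theta+\Delta)\le R(\theta)+\tfrac12R(\Delta)\},\qquad \psi(E_r(\theta))=\sup_{0\ne\Delta\in E_r(\theta)}\frac{R(\Delta)}{\|\Delta\|_2}.$$

Let $A(\theta)=\operatorname{cone}(E_r(\theta))\cap S^{p-1}$. We fix a constant $\psi\ge20$ and consider the class on which (2) is uniform,

$$\Theta_\psi(R)=\{\theta\in S^{p-1}:\psi(E_r(\theta))\le\psi\}.$$

An *$M$-batch policy* splits the horizon into at most $M$ intervals. At the start of each interval it chooses the length and all the actions, using earlier losses and fresh randomness. It knows $R$, $\psi$ and $T$, and has unlimited computation. The case $M=T$ imposes no restriction.

The noise is centered and $1$-sub-Gaussian conditionally on the past. We write

$$\mathcal R_T(M)=\inf_{M\text{-batch policies}}\ \sup_{\theta^*\in\Theta_\psi(R),\ \text{noise}}\mathbb E R_T .$$

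The lower bounds use independent standard Gaussian noise. Section 5.4 extends them to the bounded noise of [12].

Put $\Lambda=\lceil\log_2p\rceil$. Throughout, $d$ is a power of two and

$$C_0\Lambda^4\le d\le\frac{p}{C_0\Lambda^4},\qquad T\ge pd,\tag{3}$$

where $C_0$ is sufficiently large. The constants $c,C,C_0$ depend only on $\psi$. A tilde also hides fixed powers of $\log T$.

## 3 Structured Estimation

Let $\overline\Theta$ be the closure of $\Theta_\psi(R)\cup\{0\}$. *Committing* to an estimate $\hat\theta$ means playing $-\hat\theta/\|\hat\theta\|_2$ in all remaining rounds, or playing $0$ if $\hat\theta=0$. This costs at most $2\|\hat\theta-\theta^*\|_2^2$ per round.

**Lemma 1** *For every norm $R$,*

$$R(\theta-\theta')\le\psi\|\theta-\theta'\|_2\qquad\text{for all }\theta,\theta'\in\overline\Theta,\tag{4}$$

*and $\mathcal R_T(2)\le C\big(w(\Omega_R)\sqrt{pT}+p\big)$.*

**Proof:** If $\theta\in\Theta_\psi(R)$ and $R(\theta')\le R(\theta)$, then $\theta'-\theta\in E_r(\theta)$. This gives (4) by symmetry and continuity.

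Play each coordinate vector $h$ times. The average losses form a vector $\theta^*+\zeta$. Let $\hat\theta$ be a nearest point to it in $\overline\Theta$. Then

$$\|\hat\theta-\theta^*\|_2^2\le2\langle\zeta,\hat\theta-\theta^*\rangle\le2\psi R^*(\zeta)\|\hat\theta-\theta^*\|_2,$$

where $R^*$ is the dual norm. By Fact 1 in the appendix, $\mathbb E R^*(\zeta)^2\le Cw(\Omega_R)^2/h$. Committing to $\hat\theta$ gives regret at most $2ph+CTw(\Omega_R)^2/h$. Take $h=\lceil w(\Omega_R)\sqrt{T/p}\rceil$. ∎

We next build norms from a codebook. Let $e_0$ be the first coordinate vector. Let $\mathcal C$ be a set of $2^d$ unit vectors orthogonal to $e_0$ such that

$$|\langle a,a'\rangle|\le1/15\qquad\text{for distinct }a,a'\in\mathcal C.\tag{5}$$

Define $\Theta_{\mathcal C}=\{\alpha e_0+\epsilon a:a\in\mathcal C,\ \alpha^2+\epsilon^2=1\}$ and the atomic norm

$$N(u)=\min\Big\{|c_0|+\sum_a|c_a|+\sqrt p\,\|v\|_2\ :\ u=c_0e_0+\sum_{a\in\mathcal C}c_aa+v\Big\}.\tag{6}$$

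If the codewords vanish on the last two coordinates, we also define a second norm. Write $u=x+y$, where $y$ is the projection of $u$ on those two coordinates. With $\Pi_a$ the orthogonal projection on $\operatorname{span}(e_0,a)$, set

$$N'(u)=N(x)+\max\Big\{\|x\|_2,\ \max_{a\in\mathcal C}\|\Pi_ax\|_2+p\|y\|_2\Big\}.\tag{7}$$

**Lemma 2** *We have $\Theta_{\mathcal C}\subseteq\Theta_\psi(N)$ and $\Theta_{\mathcal C}=\Theta_\psi(N')$. For both norms, $w(\Omega_R)\asymp\sqrt d$, and $w(A(\theta))\asymp\sqrt d$ for all $\theta\in\Theta_{\mathcal C}\setminus\{\pm e_0\}$.*

**Proof:** Let $\theta=\alpha e_0+\epsilon a\in\Theta_{\mathcal C}$. The vectors $\pm e_0\pm a$ have dual norm $1$, so $N(\theta)=|\alpha|+|\epsilon|$. For any $x$, take an optimal representation (6) of $\theta+x$ and put

$$S=|c_0-\alpha|+|c_a-\epsilon|,\qquad S'=\sum_{a'\ne a}|c_{a'}|+\sqrt p\,\|v\|_2 .$$

Then $N(x)\le S+S'$ and $N(\theta+x)\ge N(\theta)-S+S'$. Taking inner products of $x$ with $e_0$ and $a$ gives $S\le\sqrt2\|x\|_2+2S'/15$. Since $S'-S=\frac34(S+S')+\frac14S'-\frac74S$, we obtain

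$$N(\theta+x)\ge N(\theta)+\tfrac34N(x)-\tfrac52\|x\|_2.\tag{8}$$

Hence the compatibility constant of $N$ at $\theta$ is at most $10$.

For $\Delta=x+y$ we have $N'(\Delta)\le N(x)+\|x\|_2+p\|y\|_2$. By (8),

$$N'(\theta+\Delta)\ge N(\theta+x)+1-\|x\|_2+p\|y\|_2\ge N'(\theta)+\tfrac34N'(\Delta)-\tfrac{17}4\|\Delta\|_2 .$$

So the compatibility constant of $N'$ at $\theta$ is at most $17$.

Conversely, let $u=x+y$ be a unit vector outside $\Theta_{\mathcal C}$. Take a small $\Delta\neq0$ supported on the last two coordinates and orthogonal to $y$. If $y\ne0$, then $N'(u+\Delta)-N'(u)=O(\|\Delta\|_2^2)$. If $y=0$, then $\max_a\|\Pi_ax\|_2<\|x\|_2$, so $N'(u+\Delta)=N'(u)$. In both cases $\Delta\in E_r(u)$, and $N'(\Delta)/\|\Delta\|_2=p>\psi$.

For the widths, note that $\frac12\mathcal C\subseteq\Omega_{N'}\subseteq\Omega_N$. The Gaussian maximal inequality gives $w(\Omega_N)\le C\sqrt d$, and Sudakov's inequality gives $w(\mathcal C)\ge c\sqrt d$. Also $A(\theta)\subseteq\psi\Omega_R$. Finally, replacing $a$ by $a'$ changes neither norm of $\theta$. So for $\epsilon\neq0$, the set $A(\theta)$ contains the normalizations of all $\epsilon(a'-a)$ with $a'\ne a$. Their pairwise inner products are at most $9/14$, and Sudakov's inequality applies again. ∎

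## 4 Construction

Our codewords are linked data structures written as vectors. Each block has one nonzero row, which is expensive to find. Once found, the row is cheap to read, and it tells the reader where to look next.

### 4.1 Pointer Forests

Let $k=2\Lambda+1$. A *pointer forest* is a rooted forest in which each node has at most two children. Node $j$ has a size $n_j$, which is a power of two with $2n_j\le p$, and an amplitude $\sigma_j>0$. We require $\sum_j\sigma_j^2=1$.

Give each node an independent *address* $s_j$, uniform on the $2n_j$ signed coordinate vectors of $\mathbb R^{n_j}$. We identify an address with a string of $\log_2(2n_j)\le\Lambda$ independent bits, written as signs. The *record* $\omega_j\in\{\pm1\}^k$ consists of a leading $+1$, followed by the address bits of the children of $j$, padded with $+1$. The *block* of $j$ is

$$a_j=\sigma_jk^{-1/2}\,s_j\omega_j^\top\in\mathbb R^{n_j\times k}.$$

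Place the blocks on disjoint coordinates other than the first, and put zeros elsewhere. This defines a random unit vector $a\perp e_0$, whose law we call $\nu$. The signs of the nonzero row of $a_j$, relative to its leading entry, determine the addresses of the children of $j$.

#### 4.1.1 Brooms

Let $1\le m_0\le d/(40\Lambda^2)$ be an integer. Let $f$ be a nonincreasing function on the positive integers such that

$$f(m)=f(m_0)\ \text{ for }m\ge m_0,\qquad \max\{d,\ m_0\sqrt d\}\le f\le\sqrt{pd}.\tag{9}$$

Call $m$ a *step* if it is the least integer with its value of $\lfloor\log_2f(m)\rfloor$. There are at most $\Lambda$ steps, and each is at most $m_0$.

For each step $m$ we build a *broom*. It consists of a root, then a path of $m$ nodes called the handle, then a complete binary tree with $4d$ leaves. Put $g_j=m$ for the root and the handle. For a node of the binary tree, let $g_j$ be the number of nodes on its level. Set

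$$\sigma_j^2=\frac{g_j}{720\Lambda f(m)^2},\qquad n_j=\text{the largest power of two not exceeding }\frac{p}{8\Lambda^2kg_j},\tag{10}$$

except that the root has $n_j=1$.

By (3), all these sizes exist, and $\log_2d+4\le\Lambda$. The handle and each level use at most $p/(8\Lambda^2)$ coordinates, so the brooms together use at most $p/4$. In each broom $\sum_jg_j\le24d^2$, so the total squared amplitude of all brooms is at most $1/30$.

Finally, add $\lfloor p/(2k)\rfloor$ isolated nodes of size $1$, with equal amplitudes chosen so that $\sum_j\sigma_j^2=1$. These nodes have $\sigma_j^2\le4k/p$. We leave the last two coordinates unused.

#### 4.1.2 A Long Path

For $p\ge d^3$, our second forest is a single path of $d^2$ nodes. Every node has amplitude $1/d$ and size $n$, the largest power of two with $d^2nk<p$. Thus

$$\frac{1}{d^2n}\le\frac{2k}{p},\qquad n\ge\frac d{2k}.\tag{11}$$

### 4.2 Regret Bounds

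In both cases, $\mathcal C$ is a sample of size $2^d$ from $\nu$, fixed in Lemma 3 and known to the policy. The norms do not depend on $M$ or $T$.

**Theorem 1** *Assume (3). Let $1\le m_0\le d/(40\Lambda^2)$ be an integer, and let $f$ be nonincreasing and satisfy (9). There is a norm $R$ on $\mathbb R^p$ with $w(\Omega_R)\asymp\sqrt d$ such that, for all $M\ge1$ and $T\ge pd$,*

$$\mathcal R_T(M)\ge c\Lambda^{-3/2}f(M)\sqrt T,\qquad \mathcal R_T(M+\log_2d+5)\le\widetilde O\big(f(M)\sqrt T\big).$$

**Theorem 2** *Assume (3) and $p\ge d^3$. There is an atomic norm $R$ of the form (6) with $w(\Omega_R)\asymp\sqrt d$ such that, for all $M\ge2$ and $T\ge pd$,*

$$\mathcal R_T(M)=\widetilde\Theta\Big(\sqrt{pT\,(1+d/M)}\Big).$$

Theorem 1 uses the brooms and $R=N'$. Theorem 2 uses the path and $R=N$.

## 5 Analysis

Section 5.1 fixes the codebook. Section 5.2 bounds the information that $M$ batches can collect when $a\sim\nu$. Section 5.3 transfers this bound to the codebook, and Section 5.4 converts it into regret. Section 5.5 proves the theorems.

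### 5.1 Assumptions and Notation

Put $\gamma=2^{-d/3}$ and $\Gamma=12kd$.

**Lemma 3** *For either forest, there is a set $\mathcal C$ of $2^d$ vectors in the support of $\nu$ that satisfies (5) and the following properties.*

*(a) For every polynomial $q$ of degree at most two on $\mathbb R^p$, the fraction of codewords with $q(a)\le0$ is within $\gamma$ of $\nu(q\le0)$.*

*(b) For the brooms, the leaf addresses of any one broom determine the codeword.*

*(c) For the path, any two codewords use the same row in at most $\Gamma$ blocks.*

**Proof:** Draw $2^d$ independent samples from $\nu$. By Fact 2 and Markov's inequality, (a) fails with probability at most $Cp2^{-d/6}$.

The leaves of a broom carry at least $4d$ independent bits, so (b) fails with probability at most $\Lambda2^{2d}2^{-4d}$. The brooms contribute at most $1/30$ in absolute value to any inner product. By Hoeffding's inequality, the isolated nodes contribute more than $1/30$ for some pair with probability at most $2^{2d+1}e^{-cp/k}$. This covers (5) for the brooms.

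On the path, the number of rows shared by two samples is binomial, with mean $d^2/n\le\Gamma/6$. It exceeds $\Gamma$ with probability at most $2^{-\Gamma}$, so (c) fails with probability at most $2^{2d-\Gamma}$. Property (c) gives $|\langle a,a'\rangle|\le12k/d$, which implies (5).

By (3), these failure probabilities sum to less than one. ∎

An *$(M,\mathcal E)$-scheme* observes $y_t=\langle v_t,a\rangle+\eta_t$ with independent standard Gaussian noise. It chooses at most $T$ vectors $v_t$ in $M$ batches, and always has energy $\sum_t\|v_t\|_2^2\le\mathcal E$. Its transcript $Y$ includes its internal randomness and has law $P_a$. We write $v_{t,j}$ for the part of $v_t$ in block $j$. Let $\mathcal E_j=\mathbb E\sum_t\|v_{t,j}\|_2^2$ when $a\sim\nu$, so that $\sum_j\mathcal E_j\le\mathcal E$.

For the upper bounds, a *probe* of a unit vector $x$ with accuracy $\delta$ plays $x$ for $\lceil8\delta^{-2}\log T\rceil$ rounds and averages the losses. Its error exceeds $\delta$ with probability at most $2T^{-4}$. At most $T$ probes are completed, so we may assume that all of them are accurate, at a cost of $O(1)$ in expected regret. If the horizon ends during exploration, the policy simply stops. Each exploration round costs at most $2$.

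### 5.2 Bound on the Information

Let $J$ be a set of nodes lying on one root-to-leaf path, and let $a_J$ be $a$ with all other blocks set to zero. Conditionally on the addresses outside $J$, every fixed $v$ satisfies

$$\mathbb E\langle v,a_J\rangle^2\le\sum_{i\in J}\frac{\sigma_i^2}{n_i}\|v_i\|_2^2.\tag{12}$$

Indeed, if $i'$ is a proper ancestor of $i$, then $s_{i'}$ is centered and independent of $(a_i,\omega_{i'})$. So the cross terms vanish. The diagonal term for $i$ equals $\sigma_i^2\,\mathbb E\|v_i\omega_i\|_2^2/(kn_i)$, and $\|\omega_i\|_2^2=k$.

Let $J_m(j)$ consist of $j$ and its $m$ nearest ancestors, or all its ancestors if there are fewer.

**Lemma 4** *For every $(M,\mathcal E)$-scheme and $a\sim\nu$, the mutual information satisfies*

$$I(a;Y)\le\Lambda\sum_j\min\Big\{1,\ \ 4\sum_{i\in J_1(j)}\sigma_i^2\mathcal E_i,\ \ 48\sum_{i\in J_M(j)}\frac{\sigma_i^2\mathcal E_i}{n_i}\Big\}.\tag{13}$$

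The third term says that, to learn an address in $M$ batches, the scheme must find one of the $M+1$ blocks leading to it by search.

**Proof:** The address bits are independent. Hence $I(a;Y)$ is at most the sum, over all bits, of the information between that bit and $Y$ given the other bits. Fix one bit of $s_j$, and let $a'$ be the vector obtained by flipping it. By Fact 3, its term is at most $\min\{1,\mathbb E H^2(P_a,P_{a'})\}$, where $H$ is the Hellinger distance.

The vectors $a$ and $a'$ differ only in blocks $i\in J_1(j)$, and there by at most $2\sigma_i$ in norm. Since $H^2\le\mathrm{KL}$, this gives the second bound in (13). The third takes three steps.

**(1) A hybrid experiment.** Let $Q_a$ be the law of the transcript when, in batch $b$, the blocks in $J^{(b)}=J_{M-b+1}(j)$ are set to zero. These sets decrease with $b$, and all contain $J_1(j)$. Hence $Q_a=Q_{a'}$. Write $P$ and $Q$ for the joint laws of $(a,Y)$ in the real and hybrid experiments. The triangle inequality gives

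$$\mathbb E H^2(P_a,P_{a'})\le4H^2(P,Q).\tag{14}$$

For $b\ge2$, the addresses of the nodes in $J^{(b)}$ occur only in blocks of $J^{(b-1)}$. Under $Q$, those blocks were zero in all earlier batches. So, given the other addresses and the measurement vectors of batches $1,\dots,b$, the addresses in $J^{(b)}$ are still independent and uniform. The same holds trivially for $b=1$. We may therefore apply (12) in each batch of the hybrid experiment.

**(2) Stopping.** Put

$$X=\sum_t\sum_{i\in J_M(j)}\frac{\sigma_i^2}{n_i}\|v_{t,i}\|_2^2,\qquad F=\min\{X,\tfrac12\}.$$

Stop each experiment after choosing, but before observing, the first batch that would bring $X$ above $1/2$. Call the stopped laws $P'$ and $Q'$. The variable $F$ is a function of the stopped transcript. Whether a batch is observed depends only on the measurement vectors chosen up to that batch. So Fact 3 and (12) give

$$H^2(P',Q')\le\mathrm{KL}(Q'\|P')=\tfrac12\,\mathbb E_Q\sum_{b\text{ observed}}\ \sum_{t\in\text{batch }b}\langle v_t,a_{J^{(b)}}\rangle^2\le\tfrac12\,\mathbb E_QF .$$

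**(3) Return to the real experiment.** Since $0\le F\le1/2$, the triangle inequality in $L_2$ gives

$$\sqrt{\mathbb E_QF}\le\sqrt{\mathbb E_PF}+\frac{H(P',Q')}{\sqrt2}\le\sqrt{\mathbb E_PF}+\tfrac12\sqrt{\mathbb E_QF}.$$

Thus $\mathbb E_QF\le4\,\mathbb E_PF$. The stopped and unstopped experiments agree on $\{X\le1/2\}$, so

$$H^2(P,Q)\le H^2(P',Q')+P(X>\tfrac12)+Q(X>\tfrac12)\le(2+2+8)\,\mathbb E_PF\le12\,\mathbb E_PX .$$

With (14), this gives the third bound. Each address has at most $\Lambda$ bits, which proves (13). ∎

### 5.3 From Independent Addresses to the Codebook

A scheme may depend on $\mathcal C$, so we cannot average over the codebook. Instead we use the fact that the log-likelihood of every scheme is quadratic in $a$.

**Lemma 5** *Suppose a scheme has $I(a;Y)\le d/20$ when $a\sim\nu$. If $a$ is instead uniform on $\mathcal C$, every estimator $\hat a(Y)$ equals $a$ with probability at most $1/2$.*

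**Proof:** Let $\bar P=\int P_a\,d\nu(a)$, $L(a,Y)=(dP_a/d\bar P)(Y)$ and $\tau=2^{d/4}$. Under $\nu$, the negative part of $\log L$ has mean at most $1$. Hence

$$\Pr_\nu(L>\tau)\le\frac{d/20+1}{\log\tau}\le0.3 .$$

For fixed $Y$, the function $\log L(a,Y)$ equals $\sum_t\big(y_t\langle v_t,a\rangle-\frac12\langle v_t,a\rangle^2\big)$ plus a term that does not depend on $a$. Moreover,

$$L\,\mathbf 1\{L\le\tau\}=\int_0^\tau\big(\mathbf 1\{L\le\tau\}-\mathbf 1\{L\le s\}\big)\,ds .$$

By Lemma 3(a), the averages of this function over $\mathcal C$ and over $\nu$ differ by at most $2\tau\gamma$. Integrating against $\bar P$ gives $\Pr_{\mathcal C}(L>\tau)\le0.3+2\tau\gamma$. Finally,

$$\Pr_{\mathcal C}(\hat a=a,\ L\le\tau)=2^{-d}\,\mathbb E_{\bar P}\sum_{a\in\mathcal C}L\,\mathbf 1\{\hat a=a,\ L\le\tau\}\le2^{-d}\tau .$$

By (3), the two bounds sum to at most $1/2$. ∎

### 5.4 From Identification to Regret

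**Lemma 6** *Let $\mathcal E\le T$. Suppose that no $(M,\mathcal E)$-scheme identifies a uniform codeword with probability above $1/2$. Then $\mathcal R_T(M)\ge\sqrt{\mathcal ET}/28$.*

**Proof:** Define $\epsilon>0$ by $3T\epsilon^4=\mathcal E$. Take $\theta^*=\sqrt{1-\epsilon^2}\,e_0+\epsilon a$ with $a$ uniform on $\mathcal C$. By Lemma 2, $\theta^*\in\Theta_\psi(R)$.

Let $\tilde x_t$ be the part of the action $x_t$ orthogonal to $e_0$. After subtracting a known term, the loss is a measurement of $a$ with $v_t=\epsilon\tilde x_t$. So an $M$-batch policy defines an $(M,\mathcal E)$-scheme, if we stop it before any batch that would exceed the budget.

The regret in round $t$ is at least $\frac12\|x_t+\theta^*\|_2^2\ge\frac12\|\tilde x_t+\epsilon a\|_2^2$. On the event $R_T<T\epsilon^2/8$ we therefore have

$$\sum_t\|v_t\|_2^2\le\epsilon^2(4R_T+2T\epsilon^2)\le\mathcal E,\qquad \Big\|\frac1{T\epsilon}\sum_t\tilde x_t+a\Big\|_2<\frac12 .$$

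On this event the scheme is never stopped. It also identifies $a$, because distinct codewords are more than $1$ apart. So the event has probability at most $1/2$, and $\mathbb ER_T\ge T\epsilon^2/16\ge\sqrt{\mathcal ET}/28$. ∎

For noise bounded by $1$, clip a standard Gaussian at $\pm\kappa$, where $\kappa=\sqrt{8\log T}$, and divide it by $\kappa$. Clipping occurs in some round with probability at most $2T^{-3}$. The same proof with $v_t=\kappa\epsilon\tilde x_t$ shows that our lower bounds lose only a factor $O(\kappa)$.

### 5.5 Regret Analysis

#### 5.5.1 Brooms

**Proof of Theorem 1.** The claim about the width follows from Lemma 2.

**(1) Lower bound.** Fix an $(M,\mathcal E)$-scheme. We split the sum in (13) into three parts.

First take the isolated nodes and the brooms with $m\le M$. All these nodes have $\sigma_j^2\le4kd/f(M)^2$, by (9) and (10). Each node belongs to at most three sets $J_1(j)$. The second bound in (13) therefore contributes at most $C\Lambda^2d\,\mathcal E/f(M)^2$.

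Next take the brooms with $m>M$. Each has $M+1\le m_0$ nodes at depth at most $M$. For these nodes, the first bound in (13) contributes at most $\Lambda^2m_0\le d/40$ in total.

For the remaining nodes $j$ of those brooms, $J_M(j)$ does not contain the root, and we use the third bound. A node $i$ belongs to at most $D_i$ of the sets $J_M(j)$, where $D_i$ is the size of its subtree. On the handle, $D_ig_i^2\le9dm^2\le9f(m)^2$. In the binary tree, $D_ig_i^2\le8dg_i\le32f(m)^2$. By (10), for every node $i$ other than the root,

$$\frac{D_i\sigma_i^2}{n_i}\le\frac{16\Lambda^2k\,D_ig_i^2}{720\Lambda f(m)^2\,p}\le\frac{C\Lambda^2}{p}\le\frac{C\Lambda^2d}{f(M)^2}.$$

Adding the three parts gives

$$I(a;Y)\le\frac d{40}+\frac{C\Lambda^3d\,\mathcal E}{f(M)^2}.$$

Take $\mathcal E=cf(M)^2/\Lambda^3$, which is at most $T$, and apply Lemmas 5 and 6.

**(2) Upper bound.** By Lemma 2, $\theta^*=\alpha e_0+\epsilon a$ for some $a\in\mathcal C$. Choose a step $m\le M$ with $f(m)\le2f(M)$, and put $\delta^2=f(m)/\sqrt T\le1$.

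Read the broom of $m$ from the top, one depth per batch. The root has only one row. At each later node, use the row named by its parent. At node $j$, probe the $k$ entries of that row with accuracy $\delta\sigma_j/(2\sqrt k)$, and decode the children's addresses from the relative signs.

After $m+\log_2d+3$ batches we have candidate addresses for all leaves. Since $\sum_j\sigma_j^{-2}\le C\Lambda^2f(m)^2$ on the broom, this takes $\widetilde O(f(m)^2/\delta^2)$ rounds. Let $\hat a$ be the codeword with these leaf addresses, or any codeword if there is none.

If $|\epsilon|\ge\delta$, every sign is read correctly, and $\hat a=a$ by Lemma 3(b). If $|\epsilon|<\delta$, then $\theta^*$ is within $\delta$ of $\operatorname{span}(e_0)$. In both cases $\theta^*$ is within $\delta$ of $\operatorname{span}(e_0,\hat a)$.

One more batch probes $e_0$ and $\hat a$ with accuracy $\delta$, which gives an estimate with error at most $2\delta$. We commit to it in the last batch. The regret is $\widetilde O(f(m)^2/\delta^2+T\delta^2)=\widetilde O(f(M)\sqrt T)$. ∎

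#### 5.5.2 The Long Path

For the atomic norm we use only (4). The policy must therefore handle signed combinations of codewords, whose pointers may cancel. The path is long enough that most stretches of it survive this cancellation.

**Lemma 7** *Let $R=N$ for the path. Put $\beta=1/(100\psi)$ and $K=\lceil4\psi/\beta\rceil$, and let $l\le d/(48Kk)$ be a power of two. Suppose we know $\theta_0\in\overline\Theta$ and $\epsilon\le1$ with $\|\theta^*-\theta_0\|_2\le\epsilon$. If all probes are accurate, then $l+1$ batches and $\widetilde O(pd/(l\epsilon^2))$ rounds produce $\theta_1\in\overline\Theta$ with $\|\theta^*-\theta_1\|_2\le\epsilon/2$, except with probability $KT^{-4}$.*

**Proof:** Let $u=(\theta^*-\theta_0)/\epsilon$. By (4), $u$ has a representation (6) of cost at most $\psi$. Call a codeword *heavy* if $|c_a|\ge\beta$. There are at most $K$ heavy codewords.

Consider the rescaled vector $U=d\sqrt k\,u$. Each codeword $a$ contributes $\pm c_a$ to the entries of one row in every block. The term $v$ contributes at most $\psi\sqrt{k/d}\le\beta/8$ to any entry. We estimate entries of $U$ to accuracy $\beta/8$, which takes $\widetilde O(d^2/\epsilon^2)$ rounds per entry.

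**(1) Most windows are clean.** Call a block *clean* for a heavy $a$ if the other codewords that use the same row have total weight $\sum|c_{a'}|\le\beta/4$. In a clean block, the estimates in the row of $a$ have absolute value at least $\beta/2$ and have the signs of $c_aa$. By Lemma 3(c), at most $4\psi\Gamma/\beta\le K\Gamma$ blocks are not clean for $a$.

Divide the path into $d^2/l$ windows of $l$ consecutive blocks. The fraction of windows that contain an unclean block is at most $K\Gamma l/d^2\le1/4$. Sample

$$h=\min\big\{d^2/l,\ \lceil8K\Gamma/l+32\log T\rceil\big\}$$

windows uniformly without replacement. By (3), $hl\ge8K\Gamma$. For every heavy codeword, at least half of the sampled windows are entirely clean, except with total probability $KT^{-4}$. This follows from Hoeffding's inequality, and it is certain if all windows are sampled.

**(2) Following pointers.** In the first batch, estimate every entry of the first block of each sampled window. Start a *trace* at each row whose leading estimate is at least $\beta/2$ in absolute value. Such a row carries weight at least $\beta/4$, so each window has at most $K$ traces.

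In each of the next $l-1$ batches, every trace decodes an address from its current row and estimates the indicated row of the next block. Since $Kl\le n$ by (11), we estimate at most $2hnk$ entries. This takes $\widetilde O(hp/\epsilon^2)=\widetilde O(pd/(l\epsilon^2))$ rounds.

**(3) A short list.** List every codeword for which the traces visited at least $hl/2$ of its rows. This list contains all heavy codewords. It has fewer than $4K$ members. Otherwise, by Lemma 3(c), $4K$ of its members would account for at least

$$2Khl-\binom{4K}{2}\Gamma>Khl$$

distinct visited rows, whereas the traces visit at most $Khl$.

Let $V$ be the span of $e_0$ and the list. Distinct codewords have inner product at most $12k/d$ in absolute value, so

$$\operatorname{dist}(u,V)\le\sqrt{\beta\psi+12k\psi^2/d}+\psi/\sqrt p\le1/8 .$$

In one more batch, probe an orthonormal basis of $V$ with accuracy $\epsilon/(16\sqrt K)$. This gives $\hat u$ with $\|\hat u-u\|_2\le1/4$. Take $\theta_1$ to be a nearest point to $\theta_0+\epsilon\hat u$ in $\overline\Theta$. ∎

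**Proof of Theorem 2.** The claim about the width follows from Lemma 2.

**(1) Upper bound.** If $M<3\log_2T$, use Lemma 1. Otherwise, let $l$ be the largest power of two not exceeding $\min\{M/(3\log_2T),\ d/(48Kk)\}$.

Start from $\theta_0=0$ and $\epsilon=1$. Apply Lemma 7 repeatedly, halving $\epsilon$ each time, until $\epsilon^2\le\sqrt{pd/(lT)}$. Then commit. This uses at most $(l+1)\log_2T+1\le M$ batches. The exploration costs form a geometric series, so the expected regret is

$$\widetilde O\big(\sqrt{pdT/l}\big)=\widetilde O\big(\sqrt{pT(1+d/M)}\big).$$

**(2) Lower bound.** Each node of the path lies in at most $M+1$ sets $J_M(j)$. By (11) and (13), $I(a;Y)\le C\Lambda^2M\mathcal E/p$. Lemmas 5 and 6 with $\mathcal E=cpd/(\Lambda^2M)$ give

$$\mathcal R_T(M)\ge c\Lambda^{-1}\sqrt{pdT/M}.$$

We also need a bound that does not decay with $M$. For a unit vector $v$, (11) and (12) give $\mathbb E_\nu\langle v,a\rangle^2\le2k/p$. Applying Lemma 3(a) to the level sets of $\langle v,a\rangle^2\in[0,1]$ shows that its average over $\mathcal C$ is at most $2k/p+\gamma\le3k/p$.

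Let $P_0$ be the law of the transcript under the zero signal. By Fact 3, the average of $\mathrm{KL}(P_0\|P_a)$ over $\mathcal C$ is at most $3k\mathcal E/(2p)$. For $\mathcal E=p/(12k)$, Pinsker's inequality bounds the probability of identifying $a$ by $2^{-d}+1/4$. Lemma 6 now gives $\mathcal R_T(M)\ge c\sqrt{pT/\Lambda}$ for every $M$. The larger of the two lower bounds proves the theorem. ∎

Three choices of $f$ in Theorem 1 give the following corollaries. All assume (3), and Lemma 1 supplies the upper bounds for small $M$.

**Corollary 1 (The conjectured rate, after $\sqrt d$ batches)** *Take $m_0=\lfloor\sqrt d\rfloor$, with $f(m)=\sqrt{pd}$ for $m<m_0$ and $f(m_0)=d$. The resulting norm has*

$$\mathcal R_T(M)=\begin{cases}\widetilde\Theta(\sqrt{pdT}),&2\le M<m_0,\\[2pt] \widetilde\Theta(d\sqrt T),&M\ge m_0+\log_2d+5 .\end{cases}$$

**Corollary 2 (A dimension-free rate, after nearly $d$ batches)** *Let $p\ge d^2$. Take $m_0=\lfloor d/(40\Lambda^2)\rfloor$, with $f(m)=\sqrt{pd}$ for $m<m_0$ and $f(m_0)=d^{3/2}$. The minimax regret is $\widetilde\Theta(\sqrt{pdT})$ for $2\le M<m_0$, and $\widetilde\Theta(d^{3/2}\sqrt T)$ for $M\ge m_0+\log_2d+5$.*

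**Corollary 3 (Unrestricted policies)** *Take $m_0=1$ and $f\equiv f_0\in[d,\sqrt{pd}]$. The minimax regret without a batch limit is $\widetilde\Theta(f_0\sqrt T)$. In particular, (2) is sharp up to logarithmic factors for some norm with $w(\Omega_R)\asymp\sqrt d$.*

## 6 Conclusions

The Gaussian width bound of [12] is what two batches guarantee for every norm. We showed that it can remain optimal for polynomially many batches, even for a norm on which the conjectured rate is attainable. For an atomic norm with nearly orthogonal atoms, we determined the tradeoff for every number of batches $M\ge2$, up to logarithmic factors. Our norms come from random codebooks with $2^d$ elements, and we make no claim about computational efficiency.

One gap remains. Corollary 1 postpones the full improvement to about $\sqrt d$ batches, while Corollary 2 postpones a smaller improvement to nearly $d$ batches. We do not know whether the full improvement can be postponed that long. In our construction, the obstacle is that finding one node near the end of a handle unlocks the whole tree below it.

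## A Definitions and Properties

The Gaussian width is $w(S)=\mathbb E\sup_{u\in S}\langle g,u\rangle$ for $g\sim N(0,I_p)$. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Information is measured in nats.

**Fact 1** ([20], Theorems 2.2.27 and 2.4.1) *If $\mathbb Ee^{\langle\zeta,u\rangle}\le e^{\|u\|_2^2/2}$ for all $u$, and $S$ is bounded and symmetric, then $\mathbb E\sup_{u\in S}\langle\zeta,u\rangle^2\le Cw(S)^2$.*

**Fact 2** ([21], Theorem 8.3.23) *For a class of sets of VC dimension $D\ge1$ and $n$ i.i.d. samples, the expected supremum of the absolute difference between empirical and true probabilities is at most $C\sqrt{D/n}$.*

We apply Fact 2 to the sets $\{q\le0\}$, where $q$ has degree at most two on $\mathbb R^p$. Their VC dimension is at most $\binom{p+2}2$, the dimension of this space of polynomials.

**Fact 3** *We have $H^2\le\mathrm{KL}$. If a uniform bit selects between $P$ and $Q$, its mutual information with the sample is at most $H^2(P,Q)$. For two adaptive experiments with the same policy and standard Gaussian noise, the KL divergence is half the expected sum of squared differences of the conditional means, with the expectation taken under the first experiment.*

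The second statement follows by bounding each divergence from $(P+Q)/2$ by the corresponding $\chi^2$ divergence. This gives $\frac12\int(dP-dQ)^2/(dP+dQ)\le H^2(P,Q)$. The third statement is the chain rule for KL divergence.
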